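\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{rem}[equation]{Remark}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\T}{{\bf T}}
\newcommand{\M}{{\bf M}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Disk matrices as errors of low-rank approximation in the numerical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Overton observed that minimizing the numerical radius often produces a disk matrix, meaning one whose field of values is a disk centered at zero. We ask when this happens to the error $X-K$ in approximating a complex $n$-by-$n$ matrix $X$ by a complex matrix $K$ of rank at most $k$, where $1 \le k<n$. We prove that at every local minimizer, either the error is a disk matrix, or its numerical radius attains an eigenvalue lower bound of Eckart--Young type, in which case the minimizer is global. We then give formulas for the least error when $X$ is Hermitian, when $k=n-1$, and when $K$ is required to be positive semidefinite. For complex Gaussian $X$ and $k \ge n/5$, all locally optimal errors are disk matrices with probability tending to one as $n$ grows. Finally, deciding whether the lower bound is attained exactly is NP-hard, even for diagonal $X$.
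\end{abstract}

\section{Introduction: low-rank approximation}
Consider a matrix $X$ in the space $\M^n$ of complex $n$-by-$n$ matrices, and an integer $k$ with $1 \le k < n$. To approximate $X$ as well as possible by a matrix of rank at most $k$, in the spectral norm $\|\cdot\|_2$ or in any other unitarily invariant norm, we truncate its singular value decomposition \cite{EY,Mirsky}. This recipe does not apply to the numerical radius
\[
r(X) = \max\{|z| : z \in W(X)\}, \qquad W(X) = \{u^*Xu : u \in \C^n,\ \|u\|=1\},
\]
a norm that is invariant under unitary similarity but not under unitary equivalence. Our subject is the corresponding problem
\begin{equation} \label{problem}
d_k(X) ~=~ \min\{ r(X-K) : K \in \M^n,\ \rank K \le k \}.
\end{equation}
We call $X-K$ the {\em error}. The problem has a control-theoretic meaning. The matrices $X-K$ describe the systems that we can obtain from $x_{j+1}=Xx_j$ by state feedback through $k$ inputs, when we may also choose where the inputs act, and the inequality $\|M^j\|_2 \le 2r(M)^j$ bounds their transient growth.

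Lewis and Overton \cite{LO} call $M$ a {\em disk matrix} when the field of values $W(M)$ is a disk centered at zero, possibly of radius zero. Such matrices form a set of measure zero, and yet they appear frequently as minimizers of the numerical radius. The explanation offered in \cite{LO}, and pursued by Han and Lewis \cite{HL}, is partial smoothness: under suitable conditions, an optimal disk matrix remains a disk matrix when we perturb the data. That theory starts from a solution already known to be a disk matrix. Here we ask what can {\em force} a disk to appear, and specifically whether the optimal error in problem (\ref{problem}) must be a disk matrix.

The answer involves a natural counterpart of the $(k+1)$st singular value. We write $\Phi(X)=\frac12(X+X^*)$, denote the unit circle by $\T$, list the eigenvalues of a Hermitian matrix as $\lambda_1 \ge \lambda_2 \ge \cdots$, and define
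\begin{equation} \label{ell}
\ell_k(X) ~=~ \max_{w \in \T} \lambda_{k+1}\big(\Phi(w^*X)\big).
\end{equation}
It is easy to see that $d_k(X) \ge \ell_k(X)$. Our main result, Theorem \ref{main}, states that disk matrices are the only obstacle to equality:
\begin{quote}
At every local minimizer $K$ for problem (\ref{problem}), either $X-K$ is a disk matrix or $r(X-K)=\ell_k(X)$.
\end{quote}
The two alternatives may hold together. No genericity or simplicity assumption is needed, although we always allow $K$ to be complex, even if $X$ is real. In particular, despite the nonconvexity of the problem, a local minimizer whose error is not a disk matrix is a global minimizer.

We know of no earlier study of problem (\ref{problem}). Aksoy and Lewicki \cite{AL} characterize best approximations in the numerical radius from convex sets. The eigenvalues in (\ref{ell}) describe the higher-rank numerical ranges, by a theorem of Li and Sze \cite{LS}, and Li, Poon and Sze \cite{LPS} relate those ranges to low-rank perturbations. Our lower bound belongs to that circle of ideas. The main result is loosely analogous to the theorem of Adamjan, Arov and Krein \cite{AAK}, in which optimal low-rank Hankel approximation leaves an error of constant modulus on $\T$. Low-rank approximation is known to be NP-hard in some entrywise norms \cite{GS}, and we shall see that the same is true of the numerical radius.

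We proceed as follows. Section \ref{lower} presents the lower bound and an example. Section \ref{tool} develops a perturbation theorem for Hermitian matrix functions on the circle, from which we deduce the main result in Section \ref{local}. In Section \ref{semidefinite} the same tool solves the approximation problem for positive semidefinite $K$, and gives a geometric condition guaranteeing $d_k=\ell_k$. Section \ref{explicit} computes $d_k(X)$ when $k=n-1$ and when $X$ is Hermitian. Section \ref{random} shows that disks are forced, with high probability, for large complex Gaussian matrices when $k \ge n/5$. We close in Section \ref{diagonal} with the proof that testing the equality $d_k=\ell_k$ is NP-hard for diagonal matrices.

\section{A lower bound and an example} \label{lower}
We write $A \succeq 0$ and $A \succ 0$ when $A$ is Hermitian and positive semidefinite or positive definite, respectively. The support function of the convex set $W(M)$ is $w \mapsto \lambda_1(\Phi(w^*M))$. Hence $r(M) \le \rho$ if and only if
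\[
\rho I - \Phi(w^*M) \succeq 0 \quad \mbox{for all } w \in \T,
\]
and likewise with strict inequalities. Taking $\rho=r(M)$, the matrix $M$ fails to be a disk matrix exactly when the left-hand side is positive definite for some $w$: see \cite[\S5]{LO}.

The minimum in (\ref{problem}) is attained, since the feasible set is closed. Both $d_k$ and $\ell_k$ are continuous functions on $\M^n$.

\begin{prop}[Eigenvalue bound] \label{bound}
If $\rank K \le k$, then $r(X-K) \ge \ell_k(X)$. If equality holds, then there exist $w \in \T$ and a unit vector $u$ satisfying
\[
Ku=0 \quad \mbox{and} \quad \Phi(w^*X)u = \ell_k(X)u.
\]
\end{prop}

\pf
Choose $w$ attaining the maximum in (\ref{ell}). The nullspace of $K$ contains a unit vector $u$ in the span of orthonormal eigenvectors for the $k+1$ largest eigenvalues of $\Phi(w^*X)$. Then
\[
\ell_k(X) ~\le~ u^*\Phi(w^*X)u ~=~ \RE\big(w^*u^*(X-K)u\big) ~\le~ r(X-K),
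\]
and equality in the first inequality makes $u$ an eigenvector for the eigenvalue $\ell_k(X)$.
\finpf

The bound may be strict, and truncation may be far from optimal. Consider the decomposition
\[
X ~=~ \begin{bmatrix} 1 & 0 \\ 0 & -1 \end{bmatrix}
~=~ \frac12 \begin{bmatrix} 1 & 1 \\ -1 & -1 \end{bmatrix}
+ \frac12 \begin{bmatrix} 1 & -1 \\ 1 & -1 \end{bmatrix}.
\]
Here $\ell_1(X)=0$, and keeping just one diagonal entry leaves an error of numerical radius one. On the other hand, each summand on the right has rank one, and has field of values the disk of radius $\frac12$. Theorem \ref{hermitian} will show $d_1(X)=\frac12$. Thus the field of values of $X$ is a line segment, while that of the optimal error is a disk.

\section{Making a semidefinite compression definite} \label{tool}
We parametrize the set $\T \setminus \{-1\}$ by
\begin{equation} \label{cayley}
w = \frac{1+it}{1-it} \quad (t \in \R), \qquad \mbox{so that} \quad (1+t^2)w^* = (1-it)^2.
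\end{equation}
We use a classical factorization theorem \cite[Ch.~12]{GLR}: a quadratic $n$-by-$n$ matrix polynomial with leading coefficient $I$ that is positive semidefinite for all real $t$ equals $(tI-F)^*(tI-F)$ for some $F \in \M^n$. We also need a form of the analytic singular value decomposition (cf.\ \cite{BBMN}).

\begin{lem} \label{polar}
Suppose $B(t) \in \M^n$ depends analytically on a real variable $t$ near $t_0$. Then there is a unitary matrix $U(t)$, also analytic near $t_0$, such that $B(t)^*U(t)$ is Hermitian.
\end{lem}

\pf
By Rellich's theorem \cite[\S II.6]{Kato}, an analytic unitary matrix $V(t)$ diagonalizes $B(t)^*B(t)$, so the columns of $BV$ are orthogonal. Each column either vanishes identically or is a power of $t-t_0$ times an analytic vector that is nonzero at $t_0$. Normalize these vectors, and complete them to an orthonormal basis by the Gram--Schmidt process. We obtain $BV=U_1D$, with $U_1$ analytic and unitary, and $D$ real and diagonal. Now $U=U_1V^*$ satisfies $B^*U=VDV^*$.
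\finpf

Li and Sze \cite[Thm 3.1]{LS} showed that counting eigenvalues determines the largest dimension of a subspace on which all the forms $\Phi(w^*X)$ vanish. The next result uses a similar count, but concerns inequalities and is local.

\begin{thm}[Definite perturbations] \label{strict}
Consider a matrix function
\[
Q(w) = Q_0 + \Phi(w^*Q_1) \qquad (w \in \T),
\]
where $Q_0,Q_1 \in \M^N$ and $Q_0$ is Hermitian, and an $N$-by-$n$ matrix $E$. Suppose the following conditions hold.
\begin{enumerate}
\item[{\rm (i)}] $Q(w)$ has at least $n$ positive eigenvalues, for all $w \in \T$.
\item[{\rm (ii)}] $E^*Q(w)E \succeq 0$ for all $w \in \T$.
\item[{\rm (iii)}] $E^*Q(w)E \succ 0$ for some $w \in \T$.
\end{enumerate}
Then there is an $N$-by-$n$ matrix $Z$ such that, for all small $\epsilon>0$,
\begin{equation} \label{goal}
(E+\epsilon Z)^*Q(w)(E+\epsilon Z) \succ 0 \quad \mbox{for all } w \in \T.
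\end{equation}
\end{thm}

\pf
After rotating the circle and changing the basis of $\C^n$, we can assume $E^*Q(-1)E=I$. With the substitution (\ref{cayley}), the function $P(t)=(1+t^2)Q(w)$ is a quadratic polynomial with leading coefficient $Q(-1)$. Hence
\[
E^*P(t)E = (tI-F)^*(tI-F) \qquad (t \in \R)
\]
for some $F \in \M^n$. This matrix is singular only when $t$ lies in the finite set $\Sigma$ of real eigenvalues of $F$. We first construct a perturbation depending on $t$ near $\Sigma$, and then replace it by a constant one.

Fix $t_0 \in \Sigma$. By condition (i), there exist an $N$-by-$n$ matrix $G$ and a constant $\kappa>0$ with $G^*P(t)G \succeq 2\kappa I$ for $t$ near $t_0$. Apply Lemma \ref{polar} to $B(t)=G^*P(t)E$, and define, for $t$ near $t_0$,
\[
Y(t) = P(t)E + iGU(t).
\]
Doing so at every point of $\Sigma$ defines an analytic function $Y$ on a neighborhood of $\Sigma$ in $\R$.

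By Hermite interpolation, there is a matrix polynomial $\hat Y$ with $\hat Y(t)-Y(t)=O(|t-t_0|^n)$ near every $t_0 \in \Sigma$. Let $Z$ be its remainder on division from the right by $tI-F$, so that $\hat Y(t)=R_0(t)(tI-F)+Z$ for some polynomial $R_0$. The poles of $(tI-F)^{-1}$ have order at most $n$, so near $\Sigma$ we have
\[
Z = Y(t) + R(t)(tI-F)
\]
for an analytic function $R$.

We verify that this matrix $Z$ works. For $t$ near a point $t_0 \in \Sigma$ and $x \in \C^n$, set
\[
y=(tI-F)x, \qquad b=P(t)Ex, \qquad h=iGU(t)x.
\]
Then $Zx=h+b+R(t)y$. The number $b^*h=ix^*B(t)^*U(t)x$ is purely imaginary, and $h^*P(t)h \ge 2\kappa\|x\|^2$. Consequently, for a constant $C$ independent of $x$ and of $t$ near $t_0$,
\begin{align*}
2\RE(b^*Zx) &~\ge~ \|b\|^2 - C\|y\|^2, \\
(Zx)^*P(t)Zx &~\ge~ \kappa\|x\|^2 - C\|b\|^2 - C\|y\|^2.
\end{align*}
It follows that
\begin{align*}
x^*(E+\epsilon Z)^*&P(t)(E+\epsilon Z)x
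~=~ \|y\|^2 + 2\epsilon\RE(b^*Zx) + \epsilon^2 (Zx)^*P(t)Zx \\
&\ge~ (1-C\epsilon-C\epsilon^2)\|y\|^2 + (\epsilon - C\epsilon^2)\|b\|^2 + \kappa\epsilon^2\|x\|^2.
\end{align*}
For all small $\epsilon>0$, this proves the inequality in (\ref{goal}) on a fixed open neighborhood of the points of $\T$ corresponding to $\Sigma$. On the compact remainder of $\T$, the matrix $E^*Q(w)E$ is positive definite, so the inequality holds there by continuity.
\finpf

\section{Locally optimal errors} \label{local}
To apply Theorem \ref{strict}, we represent a matrix of rank at most $k$ by an $n$-dimensional subspace of $\C^{n+2k}$.

\begin{thm}[The disk alternative] \label{main}
Consider any $X \in \M^n$ and $1 \le k<n$. Suppose that $K$ is a local minimizer of $r(X-K)$ among the matrices in $\M^n$ of rank at most $k$. If the error $X-K$ is not a disk matrix, then
\[
r(X-K) ~=~ \max_{w \in \T} \lambda_{k+1}\big(\Phi(w^*X)\big),
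\]
and $K$ is a global minimizer.
\end{thm}

\pf
Let $\rho=r(X-K)$. By Proposition \ref{bound}, it suffices to rule out the inequality $\rho>\ell_k(X)$, so suppose that it holds. Write $K=BC^*$ for $n$-by-$k$ matrices $B$ and $C$, and define
\[
Q(w) = \begin{bmatrix}
\rho I - \Phi(w^*X) & 0 & 0 \\
0 & 0 & \frac12 w^*I \\
0 & \frac12 wI & 0
\end{bmatrix}
\quad \mbox{and} \quad
E = \begin{bmatrix} I \\ B^* \\ C^* \end{bmatrix}.
\]
Then
\begin{equation} \label{lift}
E^*Q(w)E = \rho I - \Phi\big(w^*(X-BC^*)\big).
\end{equation}
The leading $n$-by-$n$ block of $Q(w)$ has at least $n-k$ positive eigenvalues, and the trailing $2k$-by-$2k$ block has $k$, so condition (i) of Theorem \ref{strict} holds. Condition (ii) holds by the definition of $\rho$, and condition (iii) holds because $X-K$ is not a disk matrix.

We therefore obtain a matrix $Z$ satisfying (\ref{goal}). For small $\epsilon>0$, the top block of $E+\epsilon Z$ is invertible. Multiplying on the right by its inverse gives a matrix of the same form as $E$, with $B$ and $C$ replaced by matrices $B_\epsilon \to B$ and $C_\epsilon \to C$. By (\ref{goal}) and (\ref{lift}), we have $r(X-B_\epsilon C_\epsilon^*)<\rho$, contradicting local minimality.
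\finpf

\begin{cor}[Forced disks] \label{forced}
If $d_k(X)>\ell_k(X)$, then the error at every local minimizer for problem (\ref{problem}) is a disk matrix. Whenever $1 \le k<n$, such matrices $X$ form a nonempty open subset of $\M^n$.
\end{cor}

\pf
The first claim follows from the theorem, and openness from continuity. For $X=I_k \oplus (-1) \oplus 0_{n-k-1}$, the matrix $\Phi(w^*X)=(\RE w)X$ never has more than $k$ positive eigenvalues, while $\rank X=k+1$. Hence $\ell_k(X) \le 0<d_k(X)$.
\finpf

\begin{rem} \rm
For $k \ge 2$, the persistence of these disks is not a consequence of the partial smoothness theorem \cite[Thm 7.4]{LO}. To use that theorem for sensitivity analysis at a matrix $K$ of rank $k$, we would need a matrix $Y$ in the relative interior of the subdifferential $\partial r(X-K)$ that is normal at $K$ to the manifold of rank-$k$ matrices. Normality implies $\rank Y \le n-k$. However, under the hypotheses of that theorem, every $Y$ in the relative interior has the form $GTG^*$, where $G$ is invertible and $T_{pq}=\int w^{p+1-q}\,d\mu(w)$ for a positive measure $\mu$ with support $\T$. We obtain $T$ by deleting one row and one column from a positive definite Toeplitz matrix of order $n+1$, so $\rank Y \ge n-1$.
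\end{rem}

\section{Semidefinite approximations} \label{semidefinite}
We next look for matrices at which the eigenvalue bound is attained. Define
\[
\delta(X) ~=~ \max_{z \in W(X)} \dist(z,\R_+) ~=~ \max\big\{ \lambda_1\big(\Phi(w^*X)\big) : w \in \T,\ \RE w \le 0 \big\}.
\]
Approximation by positive semidefinite matrices in the spectral norm goes back to Halmos \cite{Halmos}. For the numerical radius, without a rank constraint, the distance is $\delta(X)$: this amounts to the known representation of quadratic matrix polynomials that are semidefinite on an interval \cite{DS}. The following result identifies the exact cost of the rank constraint.

\begin{thm}[Best semidefinite approximation] \label{psd}
For any $X \in \M^n$ and $1 \le k<n$,
\[
\min\{ r(X-K) : K \succeq 0,\ \rank K \le k \} ~=~ \max\{\ell_k(X),\delta(X)\}.
\]
\end{thm}

\pf
The left-hand side is at least $\ell_k(X)$ by Proposition \ref{bound}, and at least $\delta(X)$ since $u^*Ku \in \R_+$ for all vectors $u$. Conversely, fix any $\rho$ exceeding the right-hand side, and define
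\[
Q(w) = \big(\rho I-\Phi(w^*X)\big) \oplus (\RE w)I_k.
\]
The first block is positive definite when $\RE w \le 0$, and always has at least $n-k$ positive eigenvalues. Hence $Q(w)$ always has at least $n$ positive eigenvalues. Furthermore, $Q(w) \succ 0$ for $w$ near $i$ with $\RE w>0$.

Among $(n+k)$-by-$n$ matrices with orthonormal columns, choose $E$ to minimize
\[
s = \max_{w \in \T} \lambda_1\big(-E^*Q(w)E\big).
\]
If $s \ge 0$, then Theorem \ref{strict} applies to $Q+sI$ and $E$, and orthonormalizing the columns of $E+\epsilon Z$ contradicts the choice of $E$. Thus $E^*Q(w)E \succ 0$ for all $w \in \T$. The case $w=-1$ shows that the top $n$-by-$n$ block of $E$ is invertible. Multiplying $E$ on the right by the inverse of that block, we find an $n$-by-$k$ matrix $B$ with
\[
\rho I - \Phi(w^*X) + (\RE w)BB^* \succ 0 \quad \mbox{for all } w \in \T.
\]
In other words, $r(X-BB^*)<\rho$. Since the feasible set is closed, the result follows.
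\finpf

Both $d_k$ and $\ell_k$ are unchanged when we multiply $X$ by a scalar in $\T$, so we deduce the following test.

\begin{cor} \label{ray}
If every point of $W(X)$ lies within a distance $\ell_k(X)$ of one fixed ray from the origin, then $d_k(X)=\ell_k(X)$.
\end{cor}

\noindent
The hypothesis holds for all $X$ near any positive definite matrix. Like the inequality in Corollary \ref{forced}, therefore, the equality $d_k=\ell_k$ holds on a nonempty open set.

\section{Two explicit cases} \label{explicit}
We now compute $d_k(X)$ in two cases where it can exceed $\ell_k(X)$. We rely on two known results. The first is an inequality of Klaja, Mashreghi and Ransford \cite{KMR}:
\begin{equation} \label{kmr}
\|Mu\|^2 \le 2+2\sqrt{1-|u^*Mu|^2} \quad \mbox{whenever } r(M) \le 1 = \|u\|.
\end{equation}
The second \cite{Stampfli,Prasanna} states that every square matrix $Y$ satisfies
\begin{equation} \label{variance}
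\min_{\zeta \in \C} \|Y-\zeta I\|_2^2 ~=~ \max_{\|v\|=1} \big( \|Yv\|^2-|v^*Yv|^2 \big).
\end{equation}

\subsection{The nearest singular matrix}
The matrix $X-M$ is singular exactly when $Mu=Xu$ for some unit vector $u$. We first fix that vector.

\begin{lem} \label{column}
Consider a unit vector $u$ and a nonzero vector $v$ in $\C^n$, where $n \ge 2$, and set $a=|u^*v|$ and $b=\sqrt{\|v\|^2-a^2}$. Then
\[
\min\{r(M) : Mu=v\} ~=~
\begin{cases} a & (b \le a) \\ \|v\|^2/(2b) & (b \ge a). \end{cases}
\]
If $b<a$, then some minimizer is not a disk matrix. Whenever $b>0$, some nilpotent matrix $M$ of rank one satisfies $Mu=v$ and $r(M)=\|v\|^2/(2b)$.
\end{lem}

\pf
For the last claim, let $p$ be the component of $u$ orthogonal to $v$, so that $\|p\|=b/\|v\|$, and take $M=vp^*/\|p\|^2$.

Suppose $b \le a$. Clearly $Mu=v$ implies $r(M) \ge a$. After multiplying $v$ by a scalar in $\T$ and changing orthonormal basis, we can assume $u=e_1$ and $v=ae_1+be_2$. The matrix $M=\big[\begin{smallmatrix} a & -b \\ b & -a \end{smallmatrix}\big] \oplus 0$ maps $u$ to $v$ and satisfies
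\[
\lambda_1\big(\Phi(e^{-i\theta}M)\big)=\sqrt{a^2\cos^2\theta+b^2\sin^2\theta}.
\]
Thus $r(M)=a$, and $M$ is not a disk matrix if $b<a$.

Finally, suppose $b \ge a$ and $Mu=v$. By scaling we can assume $r(M)=1$, and we must then show that $s=a^2+b^2$ is at most $2b$. If $s \le 2$, then $s^2 \le 2s \le 4b^2$. If $s>2$, then inequality (\ref{kmr}) gives $(s-2)^2 \le 4-4a^2$, which again says $s^2 \le 4b^2$.
\finpf

\begin{thm}[Distance to singularity] \label{singular}
Consider an invertible matrix $X \in \M^n$, where $n \ge 2$, and let $\gamma=\dist(0,W(X))$. If some unit vector $u$ satisfies $|u^*Xu|=\gamma$ and $\|Xu\| \le \sqrt2\,\gamma$, then $d_{n-1}(X)=\gamma$. Otherwise, and in particular if $0 \in W(X)$, we have
\[
d_{n-1}(X) ~=~ \frac{1}{2\min_{\zeta \in \C}\|X^{-1}-\zeta I\|_2},
\]
and some optimal error is nilpotent of rank one.
\end{thm}

\pf
We obtain $d_{n-1}(X)$ by setting $v=Xu$ in Lemma \ref{column} and minimizing over unit vectors $u$. The value in the lemma is always at least $a \ge \gamma$, and the first claim follows.

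Suppose the hypothesis of the first claim fails, and consider a minimizing vector $u$. If $b<a$, then some optimal error is not a disk matrix, so Theorem \ref{main} gives
\[
a ~=~ \ell_{n-1}(X) ~=~ \max_{w \in \T}\,\min_{z \in W(X)} \RE(w^*z) ~\le~ \gamma.
\]
Then $u$ satisfies that hypothesis after all. Hence $b \ge a$. By the lemma, $d_{n-1}(X)$ is therefore the minimum of $\|Xu\|^2/(2b)$ over all unit vectors $u$ for which $b>0$, and a nilpotent error of rank one attains it. The unit vector $\hat v=Xu/\|Xu\|$ satisfies
\[
\|X^{-1}\hat v\|^2-|\hat v^*X^{-1}\hat v|^2 = \frac{b^2}{\|Xu\|^4},
\]
so equation (\ref{variance}) completes the proof.
\finpf

\subsection{The Hermitian case}
For a Hermitian matrix $X$, list the positive eigenvalues as $\alpha_1 \ge \alpha_2 \ge \cdots$, and the moduli of the negative eigenvalues as $\beta_1 \ge \beta_2 \ge \cdots$. Extend both lists by zeros, and set $\alpha_0=\beta_0=\infty$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

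\begin{thm}[Approximating Hermitian matrices] \label{hermitian}
If $X \in \M^n$ is Hermitian and $1 \le k<n$, then
\[
d_k(X) ~=~ \max_{0 \le j \le k+1} \Big( \frac{1}{\alpha_j}+\frac{1}{\beta_{k+1-j}} \Big)^{-1}.
\]
If neither $j=0$ nor $j=k+1$ attains this maximum, then the error at every local minimizer for problem (\ref{problem}) is a disk matrix.
\end{thm}

\pf
Denote the maximum by $\rho$. Since $\Phi(w^*X)=(\RE w)X$, we have $\ell_k(X)=\max\{\alpha_{k+1},\beta_{k+1}\}$, the larger of the two extreme terms. Consider any other nonzero term, with index $j$, and compress $X$ to the span of orthonormal eigenvectors for $\alpha_1,\ldots,\alpha_j,-\beta_1,\ldots,-\beta_{k+1-j}$. The result is an invertible indefinite matrix $X' \in \M^{k+1}$, whose inverse has extreme eigenvalues $1/\alpha_j$ and $-1/\beta_{k+1-j}$. By Theorem \ref{singular}, the term in question equals $d_k(X')$. Compression increases neither the rank nor the numerical radius, so $d_k(X) \ge d_k(X')$. We deduce $d_k(X) \ge \rho$.

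Conversely, suppose that $X$ has $p$ eigenvalues larger than $\rho$ and $q$ eigenvalues smaller than $-\rho$. Then $p,q \le k$. If $p+q \le k$, we let $K$ retain just these eigenvalues. Otherwise, pair $\alpha_j$ with $-\beta_{k+1-j}$ for $k+1-q \le j \le p$. On each of these $p+q-k$ two-dimensional invariant subspaces, Theorem \ref{singular} supplies an approximation of rank at most one with error of numerical radius at most $\rho$. Retain exactly the unpaired eigenvalues of modulus larger than $\rho$, and approximate all the others by zero. The resulting direct sum $K$ has rank at most $p+q-(p+q-k)=k$, and $r(X-K) \le \rho$. The last claim follows from Corollary \ref{forced}.
\finpf

\section{Random matrices} \label{random}
The field of values of a large Gaussian matrix is close to a disk \cite{CGLZ}, although almost surely it is not one. We show that removing an optimal approximation of large enough rank makes it exactly a disk. The argument uses a test for the strict inequality $d_k>\ell_k$. Write $H(w)=\Phi(w^*X)$, so that $w^*X=H(w)+iH(iw)$.

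\begin{prop} \label{test}
If $d_k(X)=\ell_k(X)$, then for some $w \in \T$, the matrix $H(w)$ has a unit eigenvector $u$ satisfying $\|H(iw)u\| \le \ell_k(X)$.
\end{prop}

\pf
Let $\rho=\ell_k(X)$, let $M=X-K$ be an optimal error, and take $w$ and $u$ from Proposition \ref{bound}. Then $Mu=Xu$ and $|u^*Mu|=\rho=r(M)$, so inequality (\ref{kmr}) implies $\|Xu\|^2 \le 2\rho^2$. On the other hand, $w^*Xu=\rho u+iH(iw)u$, whence $\|Xu\|^2=\rho^2+\|H(iw)u\|^2$.
\finpf

\begin{thm}[Disks from Gaussian matrices] \label{gaussian}
Suppose that $X \in \M^n$ has independent standard complex Gaussian entries, and fix a number $\mu<1$ with
\[
\mu ~>~ \frac13-\frac{\sqrt3}{4\pi} ~=~ 0.1955\ldots.
\]
With probability tending to one as $n \to \infty$, the following holds for all $k$ with $\mu n \le k<n$: we have $d_k(X)>\ell_k(X)$, and the error at every local minimizer for problem (\ref{problem}) is a disk matrix.
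\end{thm}

\pf
Scale $X$ so that its entries have variance $1/n$. For fixed $w$, the matrices $H(w)$ and $H(iw)$ are independent samples from the Gaussian unitary ensemble, with entries of variance $1/(2n)$. We use three standard limits in probability \cite[Chs.~2 and~5]{BS}. First, $\|X\|_2 \to 2$. Secondly, the eigenvalue distribution of $H(w)$ converges to the semicircle law, with density $\frac1\pi\sqrt{2-x^2}<\frac12$. Thirdly, for $0<\eta<\frac12$, an $(n-\lfloor \eta n \rfloor)$-by-$\lfloor \eta n \rfloor$ matrix of independent centered complex Gaussians of variance $1/(2n)$ has smallest singular value converging to
\[
s_\eta = \frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt2}.
\]

The constant in the theorem is the mass of the semicircle law above $1/\sqrt2$. We can therefore choose $\theta<1/\sqrt2$ such that the mass above $\theta$ is less than $\mu$. Fix a small $\eta>0$, and finite $\eta^2$-nets in $\T$ and in $[-3,3]$. With probability tending to one, $\|X\|_2 \le 3$ and the following properties hold for all points $w'$ and $\lambda'$ in the two nets.
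\begin{enumerate}
\item[(a)] Fewer than $\mu n$ eigenvalues of $H(w')$ exceed $\theta$.
\item[(b)] $\|H(iw')v\| \ge (s_\eta-\eta)\|v\|$ for all $v$ in the spectral subspace $V$ of $H(w')$ for the interval $[\lambda'-\eta,\lambda'+\eta]$.
\end{enumerate}
To see (b), note that $\dim V \le \eta n$ with probability tending to one. Condition on $H(w')$, and enlarge $V$ to have dimension $\lfloor \eta n \rfloor$. By independence and unitary invariance, the third limit applies to the block of $H(iw')$ that maps this subspace to its orthogonal complement.

Assume these properties. Since $H$ has Lipschitz constant at most $3$, property (a) gives $\ell_k(X) \le \theta+3\eta^2$ for all $k \ge \mu n$. Now consider any $w \in \T$ and any unit vector $u$ with $H(w)u=\lambda u$. For the nearest net points we have $\|(H(w')-\lambda'I)u\| \le 4\eta^2$, so $u$ lies within a distance $4\eta$ of the corresponding subspace $V$. Property (b) then shows
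\[
\|H(iw)u\| ~\ge~ (s_\eta-\eta)(1-4\eta)-12\eta-3\eta^2.
\]
The right-hand side tends to $1/\sqrt2$ as $\eta \downarrow 0$, so it exceeds $\theta+3\eta^2$ if we chose $\eta$ small enough. The result follows from Proposition \ref{test} and Corollary \ref{forced}.
\finpf

\section{The diagonal case} \label{diagonal}
Theorem \ref{hermitian} solves problem (\ref{problem}) for real diagonal matrices. Complex diagonal matrices behave very differently.

\begin{thm}[Hardness] \label{hard}
Given an integer $k$ and a diagonal matrix $X$ whose entries have rational real and imaginary parts, deciding whether $d_k(X) \le 1$ is NP-hard. This remains true for instances satisfying $\ell_k(X)=1$.
\end{thm}

We pass through a unitary version of the word problem for products of symmetric groups, which Garey, Johnson, Miller and Papadimitriou \cite{GJMP} used to study the coloring of circular arcs. A {\em circuit} consists of {\em wires} $1,\ldots,k$, a list of nonempty sets of wires $S_1,\ldots,S_m$, called {\em gates}, that together cover all the wires, and rational vectors $f,g \in [1,2)^k$ of {\em input} and {\em output labels}, where $g$ is a rearrangement of $f$. The circuit is {\em solvable} if there are unitary matrices $U_l \in \M^k$, each acting only on the coordinates in $S_l$, such that
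\begin{equation} \label{solvable}
U(\Diag f) = (\Diag g)U, \quad \mbox{where } U=U_m \cdots U_1.
\end{equation}

\subsection{From circuits to diagonal matrices}
Assign to the gate $S_l$ the time $t_l=l/(2m+1) \in (0,\frac12)$. For each wire $j$, cut the interval $[-f_j,1/g_j]$ at the times of the gates containing $j$. In total this produces $n=k+\sum_l|S_l|$ {\em pieces} $[p,q]$, each satisfying $1+pq>0$. Let $X \in \M^n$ be the diagonal matrix having, for each piece, the entry
\[
x = \frac{(1+ip)(1+iq)}{1+pq}.
\]
With the substitution (\ref{cayley}), we have
\begin{equation} \label{piece}
(1+t^2)\big(1-\RE(w^*x)\big) ~=~ \frac{2(t-p)(t-q)}{1+pq}.
\end{equation}
No $t$ is interior to more than $k$ pieces, while $t_1$ belongs to more than $k$ pieces. Hence $\ell_k(X)=1$.

\begin{prop} \label{encode}
The circuit is solvable if and only if $d_k(X) \le 1$.
\end{prop}

\pf
Let $P(t)$ be the diagonal matrix with entries $(t-p)(t-q)/(q-p)$. By equation (\ref{piece}) and a constant diagonal congruence, $d_k(X) \le 1$ if and only if some matrix $K$ of rank at most $k$ satisfies
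\begin{equation} \label{lmi}
P(t)+\Phi\big((1-it)^2K\big) \succeq 0 \quad \mbox{for all } t \in \R.
\end{equation}

We begin with a calculation valid for any unitary matrices $U_l$ acting on the gates. Define an $n$-by-$k$ matrix $\Xi$ as follows. The row for the first piece of wire $j$ is row $j$ of the identity, and the row for the piece of wire $j$ that starts at $t_l$ is row $j$ of $U_l \cdots U_1$. Thus $\Xi$ has rank $k$, and its rows for the pieces starting at $t_l$ result from applying $U_l$ to its rows for the pieces ending there. The entries of $P(t)^{-1}$ are $(t-q)^{-1}-(t-p)^{-1}$, so in the product $\Xi^*P(t)^{-1}\Xi$ the poles at the times $t_l$ cancel. Writing $F=\Diag f$ and $G=U^*(\Diag g)U$, we are left with
\begin{equation} \label{telescope}
R(t) ~=~ \Xi^*P(t)^{-1}\Xi ~=~ (tI-G^{-1})^{-1}-(tI+F)^{-1}.
\end{equation}
Equation (\ref{solvable}) says exactly that $F=G$.

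Suppose first that the circuit is solvable, so that we can arrange $F=G$. Then
\[
R(t)^{-1} = \big((t^2-1)I+t(F-F^{-1})\big)(F+F^{-1})^{-1} = -\Phi\big((1-it)^2K_0\big),
\]
where $K_0=\big(I-\frac{i}{2}(F-F^{-1})\big)(F+F^{-1})^{-1}$. Consider any $t$ that is not an endpoint of a piece. Using the two Schur complements to count the negative eigenvalues of
\[
\begin{bmatrix} P(t) & \Xi \\ \Xi^* & R(t) \end{bmatrix},
\]
and writing $\nu$ for this count, we find $\nu(P)=\nu(R)+\nu(P-\Xi R^{-1}\Xi^*)$. Now $\nu(P)$ is the number of wires with $-f_j<t<1/g_j$, and $\nu(R)$ is the number with $-f_j<t<1/f_j$. These numbers agree, since $g$ is a rearrangement of the positive vector $f$. Hence $P-\Xi R^{-1}\Xi^* \succeq 0$, and by continuity $K=\Xi K_0\Xi^*$ satisfies (\ref{lmi}).

Conversely, suppose that $K$ satisfies (\ref{lmi}) and has rank at most $k$. Every vector $v$ in its nullspace satisfies $v^*P(t)v \ge 0$ for all $t$. Fix $l$, and let $V_l$ consist of the vectors in this nullspace that are supported on pieces containing $t_l$. There are $k+|S_l|$ such pieces, so $\dim V_l \ge |S_l|$. The corresponding entries of $P(t_l)$ are negative, except for the zero entries from pieces that end or start at $t_l$. Hence any $v \in V_l$ is supported on these latter pieces, and $P(t_l)v=0$. Denote its components on the ending and starting pieces by $v^-,v^+ \in \C^{S_l}$. The nonnegative function $v^*P(t)v$ vanishes at $t_l$, so its derivative there, $\|v^-\|^2-\|v^+\|^2$, is zero. It follows that $V_l$ has dimension $|S_l|$ and is described by an equation $v^+=-U_lv^-$, for some unitary matrix $U_l$ acting on the gate $S_l$.

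Construct $\Xi$ from these unitary matrices. Then $\Xi^*$ vanishes on each $V_l$. The subspaces $V_l$ are independent, because no earlier subspace involves the pieces starting at $t_l$. Their dimensions add to $n-k$, so they span the nullspace of $\Xi^*$. Furthermore, at $t=t_l$ the semidefinite form in (\ref{lmi}) takes the value zero at any $v \in V_l$, so its matrix annihilates $v$. Since $P(t_l)v=0=Kv$, we deduce $K^*v=0$. Thus both $K$ and $K^*$ vanish on the nullspace of $\Xi^*$, and so $K=\Xi K_0\Xi^*$ for some $K_0 \in \M^k$.

Whenever $P(t)$ and $R(t)$ are invertible, multiplying (\ref{lmi}) on the right by $P(t)^{-1}\Xi R(t)^{-1}$ and on the left by its adjoint gives
\[
R(t)^{-1}+\Phi\big((1-it)^2K_0\big) \succeq 0.
\]
By equation (\ref{telescope}), $R(0)=-(G+F^{-1})$, and $t^2R(t) \to G^{-1}+F$ as $t \to \infty$. These two cases yield
\[
(G+F^{-1})^{-1} ~\preceq~ \Phi(K_0) ~\preceq~ (G^{-1}+F)^{-1}.
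\]
Inverting shows $F-F^{-1} \preceq G-G^{-1}$. The two sides have the same trace, so they are equal. Since $s \mapsto s-1/s$ is one-to-one for $s>0$, we conclude $F=G$.
\finpf

\subsection{From formulas to circuits}
Our second reduction adapts a routing construction of Even, Itai and Shamir \cite{EIS}. The additional point is to check that unitary gates cannot succeed where permutations fail.

\begin{prop} \label{sat}
Deciding whether a circuit is solvable is NP-hard.
\end{prop}

\pf
Consider a Boolean formula in conjunctive normal form, with nonempty clauses, none of which mentions a variable twice. For each variable $v$, take two wires, named after the literals $v$ and $\bar v$. For each occurrence of a literal in a clause, take an {\em entry} wire and an {\em exit} wire. The gates come in three stages.
\begin{enumerate}
\item The set $\{v,\bar v\}$ for each variable, and the set of entry wires of each clause.
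\item For each occurrence of a literal $\sigma$, two consecutive gates: first $\sigma$ with the entry wire of that occurrence, and then $\sigma$ with its exit wire.
\item The set $\{v,\bar v\}$ for each variable, and the set of exit wires of each clause.
\end{enumerate}
Give the variables and clauses distinct, equally spaced rational labels in $(1,2)$. The label of a variable $v$ is both the input and the output label of the wire $v$. The label of a clause is the input label of one of its entry wires, and the output label of one of its exit wires. All other labels equal one. Equation (\ref{solvable}) then says that, for each variable and each clause, $U$ maps the coordinate vector of its input wire to a multiple of the coordinate vector of its output wire.

Given a satisfying assignment, we can achieve this with permutation matrices. Route each variable along the wire of its false literal. For each clause, choose a true literal $\sigma$ in it, and route the clause through the corresponding entry wire, onto the wire $\sigma$, and immediately off through the exit wire. Stage 3 delivers every variable and clause to its output wire.

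Conversely, suppose unitary matrices solve the circuit. Follow the input coordinate vector of each variable $v$ and each clause $c$ through the gates, obtaining vectors $\xi^v$ and $\xi^c$ that are orthonormal at every moment. At both the start and the end of stage 2, the vector $\xi^v$ is supported on $\{v,\bar v\}$. Each entry or exit wire lies in just one gate of that stage, so $\xi^v$ is supported on $\{v,\bar v\}$ throughout it. No gate of stage 2 contains both these wires, so the moduli of the two components stay constant. Declare a literal of $v$ true if the corresponding component is zero. The components cannot both be zero, so we can extend these declarations to a truth assignment.

Now consider a clause $c$. The vector $\xi^c$ is supported on the entry wires of $c$ at the start of stage 2, and on its exit wires at the end. Hence at some moment in that stage it has a nonzero component on the wire of some literal $\sigma$ in $c$. Its component on the complementary literal is zero throughout the stage, since that wire is mixed only with the entry and exit wires of its own occurrences, none of which belongs to $c$. If $v$ is the variable of $\sigma$, then the orthogonality of $\xi^v$ and $\xi^c$ forces $\xi^v_\sigma=0$. Thus $\sigma$ is true, and the clause is satisfied.
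\finpf

Both constructions take polynomial time, so Propositions \ref{encode} and \ref{sat} prove Theorem \ref{hard}.

The hard instances come arbitrarily close to the setting of Corollary \ref{ray}. For any fixed $\eta \in (0,\frac12]$ we can choose all the labels in $[1,1+\eta]$, and equation (\ref{piece}), applied for $|t| \ge 1$, then gives $\delta(X) \le 1+8\eta$. The equality $d_k=\ell_k$ is thus automatic when $\delta(X) \le \ell_k(X)$, but is NP-hard to test if we relax that condition by any constant factor larger than one.

\section{Concluding remarks}
In low-rank approximation, disk matrices have a precise role: they occur at every local minimizer that misses the eigenvalue bound. Several questions remain. We do not know whether the constant in Theorem \ref{gaussian} marks a true transition, or whether disks are forced for smaller ranks too. Theorem \ref{hard} concerns exact computation, and leaves open how well $d_k(X)$ can be approximated in polynomial time, beyond the factor of two that truncating the singular value decomposition guarantees. Lastly, the proof of Theorem \ref{strict} uses complex perturbations, so approximation by real matrices needs a separate analysis.

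\end{document}
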